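\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\numberwithin{equation}{section}
\def\eps{\varepsilon}
\def\cF{{\mathscr F}}
\def\cG{{\mathscr G}}
\def\Ind#1{\mathbf 1_{#1}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Deterring Speculative Attacks on a Currency Peg\\ in a Market with Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A central bank defends a currency floor until a horizon $T$, unless it abandons the floor earlier under an exit rule to which it has committed. It faces $N$ identical risk-neutral speculators, who maximize their profits under linear permanent price impact $\gamma$ and quadratic slippage $\kappa$. The floor does not exceed the constant fundamental value of the currency. For every exit rule with bounded inventory, we show that there is exactly one admissible closed-loop Nash equilibrium. If the bank holds out up to a known inventory limit $R$, then, as $R\to\infty$, the probability of a collapse tends to zero for $T<2\kappa/\gamma$ and to one for $T>2\kappa/\gamma$. Replacing $R$ by a secret fraction of $R$ with a fixed law multiplies this critical horizon by less than four, and four is sharp. Our main result is that an explicit public rule, which gives up when the inventory grows too fast, protects the peg over long horizons with an inventory of order $Te^{\gamma T/\kappa}$. Conversely, every exit rule, randomized or not, that survives ordinary trading with a fixed positive probability and keeps the speculators' excess profit bounded needs an inventory of order at least $e^{\gamma T/\kappa}$.
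\end{abstract}

\noindent{\it Mathematics Subject Classification 2020:} 91A15, 91G80, 93E20, 60J55
\medskip

\noindent{\it Key words:} currency peg, speculative attack, market impact, closed-loop Nash equilibrium, local time, quadratic BSDE

\section{Introduction}

In September 2011, the Swiss National Bank set a floor of 1.20 francs per euro and declared itself ready to buy foreign currency in unlimited quantities. It gave up in January 2015, and the loss on its accumulated position came to about 12\% of Swiss GDP. In September 1992, the British authorities had likewise defended the pound at great expense before letting it fall, to the profit of those who had sold it to them. Both episodes, which are described in \cite{NS}, point to a dilemma. The more a central bank is prepared to buy, the more it costs to break the peg, but the more can be earned by breaking it.

Neuman and Schied \cite{NS} modeled such a market by means of price impact. They showed that the smallest inventory that enforces a floor is a multiple of the local time of the exchange rate. They also found the strategy of a single investor who maximizes the expectation of this inventory minus slippage. In their model the peg is never abandoned, and the bank's inventory stands in for the investor's profit. It therefore remained open when speculators will find it worthwhile to break the peg, and what the bank can do to prevent this.

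The aim of this paper is to answer these two questions. We keep the price dynamics and the intervention strategy of \cite{NS}. The bank, however, has a finite capacity and commits to an exit rule, which may depend on the whole history and on a secret random draw. When it exits, its support for the exchange rate disappears. It faces $N\ge1$ identical risk-neutral speculators, who maximize their trading profits. The floor is not above the fundamental value, so that a collapse cannot be blamed on fundamentals. We write $\gamma$ for the coefficient of permanent impact, $\kappa$ for that of slippage, and $T$ for the time for which the peg has to last.

We first prove that each exit rule leads to exactly one Nash equilibrium among the history-dependent profiles that satisfy a non-explosion condition (Theorem~\ref{thm-eq}). We then consider a bank that holds out until its inventory reaches a limit $R$. If $T>2\kappa/\gamma$, a large known limit makes a collapse almost certain, whatever the number of speculators, and we compute the limiting course of the attack (Theorem~\ref{thm-attack}). If the limit is a secret fraction of $R$ with a fixed law, the critical horizon can be pushed toward $8\kappa/\gamma$, but no further (Theorem~\ref{thm-threshold} and Proposition~\ref{prop-four}).

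Our main result, Theorem~\ref{thm-protect}, shows how the peg can be protected for longer. The bank should resist slow attacks and give way to fast ones. An explicit public rule of this kind removes the profit from attacking, with an inventory of order at most $Te^{\gamma T/\kappa}$. No exit rule that survives ordinary trading achieves this with less than a constant times $e^{\gamma T/\kappa}$. Thus the capacity needed for deterrence grows at the exact exponential rate $\gamma/\kappa$. This rate does not depend on the volatility or on the number of speculators, and randomization does not improve it.

In the classical models of Krugman \cite{Krugman} and Flood and Garber \cite{FG}, from which we take the fall to the shadow rate, competitive speculators bring down a peg that fundamentals have made untenable. Self-fulfilling attacks, and their selection through private information, are studied in \cite{Obstfeld,MS}, with a large trader in \cite{CDMS}, and with learning in \cite{Chamley}. Optimal and randomized exit times appear in \cite{RV,Pastine}. The idea that a commitment to devalue under heavy pressure can remove the incentive to attack is found in Routledge and Zetlin-Jones \cite{RZ}, in a model of redemptions from reserves. Optimal intervention without strategic opponents is treated in \cite{FV,NSWX}. Our speculators are predatory traders in the sense of \cite{BP,CLV}. For the difficulties of closed-loop price impact games we refer to \cite{MMN}, where an equilibrium is constructed for small impact and shown to be unique in a linear class. We know of no earlier counterpart of the factor four or of the rate $\gamma/\kappa$.

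\section{Model setup and main results}

Let $(\Omega,\cF,P)$ carry a Brownian motion $W$, with augmented filtration $(\cF_t)$, and an independent uniform random variable $\zeta$, which only the bank observes. Fix $T,\sigma,\gamma,\kappa>0$, a floor $c$, an initial rate $S_0>c$, and a fundamental value $f\ge c$. The \emph{shadow rate}, that is, the exchange rate without the bank's support, is
$$\bar S_t=S_0+\sigma W_t .$$
The noise represents the impact of non-speculative orders. The speculators' orders will enter through a change of measure. As long as the bank defends the floor, it uses the minimal strategy of \cite{NS}. Its inventory and the supported rate are then
$$Y_t=\frac1\gamma\max_{0\le s\le t}(c-\bar S_s)_+,\qquad \hat S_t=\bar S_t+\gamma Y_t\ge c .$$

An \emph{exit rule} is a stopping time $\tau$ of the filtration $(\cF_t\vee\sigma(\zeta))$, with values in $(0,T]\cup\{\infty\}$, such that $\hat S_\tau=c$ on $\{\tau\le T\}$ and $Y_{\tau\wedge T}$ is bounded. The first condition means that the bank exits by ceasing to buy at the floor. We call $\|Y_{\tau\wedge T}\|_\infty$ the \emph{capacity} of the rule. The rule is \emph{public} if it is an $(\cF_t)$-stopping time. The exchange rate and the mispricing are
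$$S_t=\bar S_t+\gamma Y_t\Ind{\{t<\tau\}},\qquad D_t=S_t-f ,$$
and the bank's loss is
\begin{equation}\label{loss}
L_t=\frac\gamma2Y_\tau^2\,\Ind{\{\tau\le t\}}-(f-c)Y_t\,\Ind{\{t<\tau\}},\qquad L:=L_T .
\end{equation}
Indeed, the bank buys at the price $c$. On exit it sells its inventory at the average price $c-\gamma Y_\tau/2$. Otherwise it keeps the inventory, which is worth $f$ per unit. Note that the process \eqref{loss} is bounded.

\subsection{A Nash equilibrium between competing speculators}

The speculators know the exit rule but not $\zeta$. Their information is the smallest filtration $(\cG_t)$ that satisfies the usual conditions, contains $(\cF_t)$, and makes $\tau$ a stopping time. This amounts to watching the exchange rate and the status of the peg, because the inventory can be read off from the local time \cite{NS}. Predictability refers to $(\cG_t)$ unless stated otherwise.

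We use the weak formulation of stochastic differential games \cite{HLP}. For a predictable $b$ with $\int_0^Tb_t^2\,dt<\infty$, we say that \emph{$P^b$ exists} if the stochastic exponential of $\frac\gamma\sigma\int b\,dW$ is a martingale. In that case $P^b$ is the measure with this density. Under $P^b$, the variable $\zeta$ keeps its law, and
$$d\bar S_t=\sigma\,dW^b_t+\gamma b_t\,dt$$
for a Brownian motion $W^b$. These are the dynamics of \cite{NS} for the order flow $b$.

Speculator $i\in\{1,\dots,N\}$ chooses a predictable buying rate $v^i$. Since the rates are functionals of the observed path, the others react to the price moves caused by a deviation. Put $\bar v=\sum_iv^i$, $|v|^2=\sum_i(v^i)^2$, and
$$\theta=\frac1{2N-1},\qquad \omega=N\theta,\qquad k=\frac{(N-1)\theta}{\kappa},\qquad\beta=\frac{\gamma^2}{2\kappa\sigma^2}.$$
A profile $v=(v^1,\dots,v^N)$ is \emph{feasible} if $P^{\bar v}$ exists and $E^{\bar v}[\int_0^T|v_t|^2dt]<\infty$. The expected profit of speculator $i$ is then
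\begin{equation}\label{payoff}
J^i(v)=E^{\bar v}\bigg[\int_0^T\big((f-S_t)v^i_t-\kappa (v^i_t)^2\big)\,dt+\frac\theta{2\gamma}D_T^2\bigg].
\end{equation}
The profile is \emph{admissible} if $P^b$ exists and $E^b[\int_0^T|v_t|^2dt]<\infty$ for every predictable $b$ such that $|b|\le C(1+|D|+|v|)$ for some constant $C$. In words, the market does not explode when orders are rescaled by bounded factors. By Bene\v s' criterion \cite[Corollary 3.5.16]{KS} and Gronwall's lemma, all profiles with $|v_t|\le C(1+\max_{s\le t}|W_s|)$ are admissible. A \emph{Nash equilibrium} is an admissible profile from which no speculator can profitably deviate to a feasible profile.

\begin{remark}
The integral in \eqref{payoff} is the gain from trading, at the rate $S_t$, a currency worth $f$, net of the slippage used in \cite{AC,NS}. The last term is the value of the mispricing that remains when the peg expires. Its coefficient is chosen as follows. If the speculators trade in a free float for a further time $s$, with no terminal term, the symmetric ansatz $q(s)D^2/(2\gamma)+\mathrm{const}$ for their values gives
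$$q'=\frac\gamma{2\kappa}(1-q)\big(1-(2N-1)q\big),\qquad q(0)=0,$$
and $q(s)\to\theta$ as $s\to\infty$.
\end{remark}

Our first result reduces the game to a worst-case problem of the type solved in \cite{NS}. A single adversary maximizes the bank's loss minus slippage, in a market with the background flow
$$u_t=-\frac{N-1}{2\kappa}D_t .$$
With $a$ ranging over bounded predictable processes, the adversary's value process is
\begin{equation}\label{Psi}
\Psi_t=\esssup_aE^{u+a}\Big[L-\kappa\int_t^Ta_s^2\,ds\,\Big|\,\cG_t\Big].
\end{equation}

\begin{theorem}\label{thm-eq}
For every exit rule, $\Psi$ is a bounded semimartingale, and $d[\Psi,\bar S]_t=\frac{2\kappa\sigma^2}\gamma w_t\,dt$ for a predictable $w$. Up to $dt\otimes P$-null sets, there is exactly one Nash equilibrium. In it, every speculator trades at the rate
$$v^*_t=-kD_t+\theta w_t$$
and earns $J_0+\theta\Psi_0$, where $J_0=\theta(D_0^2+\sigma^2T)/(2\gamma)$. If the rule is public, then
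\begin{equation}\label{public}
\Psi_t=\frac1\beta\log E^u\big[e^{\beta L}\,\big|\,\cF_t\big].
\end{equation}
\end{theorem}

We write $Q=P^{Nv^*}$ for the equilibrium measure. A free float is the rule that exits at the first visit to $c$. Then $L=0$, and each speculator trades at the rate $-kD$ and earns $J_0$. For a general rule we therefore call $-kD$ \emph{ordinary trading}, write $P^\circ=P^{-NkD}$, and call $\theta\Psi_0$ the \emph{excess profit}.

\begin{remark}
Equilibria of such games solve systems of quadratic BSDEs, which need not be well posed \cite{FdR}. Here the system collapses to one equation, because identical players act on a one-dimensional noisy signal. A related effect rules out collusion in \cite{SS}. The factor $2N-1$ is familiar from symmetric games with quadratic costs; see, e.g., \cite{Georgiadis}. Formula \eqref{public} is a form of the Bou\'e--Dupuis formula \cite{BD} used in \cite{NS}.
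\end{remark}

\subsection{Defending the peg up to an inventory limit}

Let $\xi$ be a function of $\zeta$ with values in $(0,1]$. For $R>0$, consider the rule
\begin{equation}\label{limit rule}
\tau=\inf\{t\le T:Y_t\ge R\xi\}.
\end{equation}
The limit is known if $\xi\equiv1$. We keep the law of $\xi$ fixed and let $R\to\infty$. Define
$$g(y)=\sqrt{P[\xi>y]},\qquad \Gamma(y)=\int_0^yg(x)\,dx,\qquad m(y)=E[\xi^2;\xi\le y],$$
and
$$T_\xi=\frac{2\kappa}\gamma\inf_{y:\,m(y)>0}\frac{\Gamma(y)^2}{m(y)},\qquad \Lambda(T)=\sup_{y\ge0}\Big(\frac\gamma2m(y)-\frac\kappa T\Gamma(y)^2\Big).$$
Thus $\Lambda(T)>0$ if and only if $T>T_\xi$. Neither quantity depends on $N$ or $\sigma$.

\begin{theorem}\label{thm-threshold}
For the rule \eqref{limit rule}, we have $\Psi_0/R^2\to\Lambda(T)$ as $R\to\infty$. Moreover:
\begin{enumerate}[\rm(a)]
\item If $T<T_\xi$, then $Q[\tau\le T]\to0$.
\item If $T>T_\xi$, then $\liminf E^Q[L]/R^2\ge\omega\Lambda(T)$ and $\liminf Q[\tau\le T]\ge2\omega\Lambda(T)/\gamma>0$.
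\end{enumerate}
\end{theorem}

For a known limit, $T_\xi=2\kappa/\gamma$, and we can describe the attack.

\begin{theorem}\label{thm-attack}
Let $\xi\equiv1$ and $T>2\kappa/\gamma$. Then $Q[\tau\le T]\to1$ as $R\to\infty$, and
$$\sup_{0\le t\le T}\bigg|\frac{R-Y_{t\wedge\tau}}R-\Big(1-\frac tT\Big)^{N/(2N-1)}\bigg|\longrightarrow0\qquad\text{in $Q$-probability.}$$
\end{theorem}

In the limit, a lone speculator sells at constant speed. Competing speculators each prefer that the others bear the slippage, so their attack starts more slowly and its speed blows up at the end. The next result shows how much can be gained by hiding the limit.

\begin{proposition}\label{prop-four}
As the law of $\xi$ ranges over all probability measures on $(0,1]$, the critical horizon $T_\xi$ takes exactly the values in $[2\kappa/\gamma,\,8\kappa/\gamma)$.
\end{proposition}

\subsection{An exit rule that protects the peg}

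For $\eps\in(0,1)$, we say that an exit rule \emph{$\eps$-protects} the peg if
\begin{enumerate}[(i)]
\item the peg survives ordinary trading: $P^\circ[\tau\le T]\le\eps$;
\item attacking it does not pay: $\theta\Psi_0\le\eps$;
\item it survives in equilibrium: $Q[\tau\le T]\le\eps$.
\end{enumerate}
Let $R_\eps(T)$ be the infimum of the capacities of all such rules, public or not. Put $\lambda=\gamma/\kappa$, and define for $y>0$ the public rule
\begin{equation}\label{rule}
\tau_y=\inf\Big\{t\le T: Y_t^2\ge y^2+2\lambda\int_0^t(y^2+Y_s^2)\,ds\Big\}.
\end{equation}

\begin{theorem}\label{thm-protect}
The following statements hold with constants that do not depend on $T$.
\begin{enumerate}[\rm(a)]
\item The rule $\tau_y$ has capacity at most $\sqrt2\,ye^{\lambda T}$. There are $y_0$ and $C$ such that, for $y\ge y_0$,
$$P^\circ[\tau_y\le T]\le Ce^{-\beta\gamma y^2/2},\qquad \Psi_0\le Ce^{-\beta\gamma y^2/2},\qquad Q[\tau_y\le T]\le C\frac{(1+T)^2}{y^2}.$$
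\item For all $p>0$ and $B<\infty$ there are $\delta>0$ and $T_0$ such that, for $T\ge T_0$, every exit rule with $P^\circ[\tau>T]\ge p$ and $\Psi_0\le B$ has capacity at least $\delta e^{\lambda T}$.
\end{enumerate}
In particular, for each $\eps\in(0,1)$ there are $\delta_\eps,C_\eps>0$ such that, for all large $T$,
\begin{equation}\label{capacity}
\delta_\eps\,e^{\gamma T/\kappa}\le R_\eps(T)\le C_\eps\,T\,e^{\gamma T/\kappa}.
\end{equation}
\end{theorem}

\begin{remark}
To see where the rate comes from, suppose that the adversary in \eqref{Psi} makes the inventory grow like $e^{\mu t}$, and that the bank exits at the level $Y$. The slippage is about $\kappa\mu Y^2/2$ and the prize is $\gamma Y^2/2$. So the attack pays if $\mu<\gamma/\kappa$. The bank has to outlast all such attacks, which takes a capacity of order $e^{\gamma T/\kappa}$. It can afford to give way to faster ones, and \eqref{rule} does so at a moment when they have cost more than they bring in. The factor $T$ in \eqref{capacity} is used only for condition (iii). Under (i) and (ii) alone, the theorem determines the minimal capacity up to constant factors.
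\end{remark}

The lower bound in \eqref{capacity} rests on (i) and (ii). With one speculator, as in \cite{NS}, and a public rule, survival in equilibrium already implies it.

\begin{corollary}\label{cor}
Let $N=1$ and $p>0$. There are $\delta>0$ and $T_0$ such that, for $T\ge T_0$, every public exit rule with $Q[\tau>T]\ge p$ has capacity at least $\delta e^{\gamma T/\kappa}$.
\end{corollary}

\section{Proofs}

We call $b$ a \emph{flow} if $P^b$ exists and $E^b[\int_0^Tb_t^2dt]<\infty$. Since $S-\bar S$ is bounded, every flow satisfies $E^b[\sup_tD_t^2]<\infty$. A local martingale $M$ is called \emph{orthogonal} if $[M,W]=0$. By Girsanov's theorem, it is then a local martingale under every $P^b$.

Before $\tau$, the process $Y$ grows only when $D=c-f$. At $\tau$, the process $D$ jumps from $c-f$ to $c-f-\gamma Y_\tau$. It\^o's formula therefore gives
\begin{equation}\label{account}
\frac{D_t^2-\sigma^2t}{2\gamma}-L_t=\frac{D_0^2}{2\gamma}+\frac1\gamma\int_0^tD_s\,d\bar S_s .
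\end{equation}

\subsection{Proof of Theorem \ref{thm-eq}}

In this subsection, constants may depend on $T$ and on the exit rule. Let $\eta=2\kappa\sigma/\gamma$.

\begin{lemma}\label{lem-bsde}
The process $\Psi$ has a bounded c\`adl\`ag version, for which \eqref{Psi} also holds at stopping times. There are a predictable $w\in L^2(dt\otimes P^u)$ and an orthogonal $M$ such that
\begin{equation}\label{bsde}
d\Psi_t=-\kappa w_t^2\,dt+\eta w_t\,dW^u_t+dM_t,\qquad\Psi_T=L .
\end{equation}
Whenever $u+a$ is a flow, $\Psi-\kappa\int_0^\cdot a_s^2\,ds$ is a $P^{u+a}$-supermartingale.
\end{lemma}

\begin{proof}
We adapt Kobylanski's monotone stability argument \cite{Kobylanski} to the filtration $(\cG_t)$. The functions $h_n(x)=\kappa\max_{|a|\le n}(2ax-a^2)$ are nonnegative and Lipschitz, and they increase to $\kappa x^2$. The usual contraction argument, with the Kunita--Watanabe decomposition in place of martingale representation \cite{EH}, yields $P^u$-square-integrable solutions of
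$$d\Psi^n=-h_n(w^n)\,dt+\eta w^n\,dW^u+dM^n,\qquad\Psi^n_T=L,$$
with $M^n$ orthogonal. If $|a|\le n$, the drift of $\Psi^n$ under $P^{u+a}$ is $2\kappa aw^n-h_n(w^n)\le\kappa a^2$, with equality when $a$ is the truncation of $w^n$ at $\pm n$. Hence, at each stopping time, $\Psi^n$ is given by \eqref{Psi} with the restriction $|a|\le n$. In particular, $|\Psi^n|\le\|L\|_\infty$ and $\Psi^n\uparrow\Psi$.

The process $A^n=\int_0^\cdot h_n(w^n)\,dt$ satisfies $E^u[A^n_T-A^n_t|\cG_t]\le2\|L\|_\infty$, and so $E^u[(A_T^n)^2]\le8\|L\|^2_\infty$. Thus $(w^n)$ is bounded in $L^2(dt\otimes P^u)$. We pass to a subsequence with a weak limit $w$.

Let $\phi(x)=(e^{\mu x}-1-\mu x)/\mu^2$ with $\mu=12\kappa/\eta^2$, so that $\phi''=1+\mu\phi'$. For $j>n$, apply It\^o's formula to $\phi(\Delta)$, where $\Delta=\Psi^j-\Psi^n\ge0$. The second-order and jump terms that come from $M^j-M^n$ are nonnegative by convexity, and $\Delta_T=0$. Hence
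$$\frac{\eta^2}2E^u\int_0^T\phi''(\Delta)|w^j-w^n|^2dt\le\kappa E^u\int_0^T\phi'(\Delta)|w^j|^2dt .$$
Using $|w^j|^2\le3(|w^j-w^n|^2+|w^n-w|^2+w^2)$, we get
$$E^u\int_0^T\Big(\frac{\eta^2}2+3\kappa\phi'(\Delta)\Big)|w^j-w^n|^2dt\le3\kappa E^u\int_0^T\phi'(\Delta)\big(|w^n-w|^2+w^2\big)dt .$$
As $j\to\infty$, the weights converge boundedly, and weak lower semicontinuity gives
$$\frac{\eta^2}2E^u\int_0^T|w-w^n|^2dt\le3\kappa E^u\int_0^T\phi'(\Psi-\Psi^n)w^2\,dt .$$
The right-hand side tends to zero. So $w^n\to w$ in $L^2$ and $h_n(w^n)\to\kappa w^2$ in $L^1$. The terminal values of the martingales $\Psi^n+A^n$ are bounded in $L^2$ and converge in $L^1$. These martingales therefore converge uniformly in probability and weakly in $L^2$, and the limit has the $W^u$-integrand $\eta w$. This proves \eqref{bsde}.

Finally, under $P^{u+a}$ the process $\Psi-\kappa\int a^2ds$ has the drift $-\kappa(w-a)^2$, and it is dominated by an integrable random variable.
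\end{proof}

\begin{lemma}\label{lem-adm}
If $b$ is predictable and $|b|\le C(1+|D|+|w|)$, then $P^b$ exists and $E^b[\int_0^T(D_t^2+w_t^2)dt]$ is finite.
\end{lemma}

\begin{proof}
Let $A_t=\int_0^t(1+D_s^2+w_s^2)\,ds$ and $\nu_n=T\wedge\inf\{t:A_t\ge n\}$. By Novikov's criterion, the measure $P_n$ that belongs to $b\Ind{[0,\nu_n]}$ exists. Under $P_n$, the drift of $\Psi$ on $[0,\nu_n]$ is at most $C(1+D^2+w^2)$ in absolute value. It\^o's formula for the bounded process $e^{\mu\Psi}$ produces the term $\frac12\mu^2\eta^2w^2e^{\mu\Psi}dt$, and the corrections due to $M$ are nonnegative. For large $\mu$, we obtain after localization
$$E_n\int_0^{t\wedge\nu_n}w_s^2\,ds\le C+CE_n\int_0^{t\wedge\nu_n}D_s^2\,ds .$$
Moreover, $E_n[D^2_{t\wedge\nu_n}]\le C+CE_n[A_{t\wedge\nu_n}]$. Gronwall's lemma gives $E_n[A_{\nu_n}]\le C$, uniformly in $n$. The stochastic exponential for $b$ thus has expectation at least $P_n[\nu_n=T]\ge1-C/n$. So $P^b$ exists, and $E^b[A_T]\le C$ by monotone convergence.
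\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-eq}]
\emph{Existence.} The profile $(v^*,\dots,v^*)$ is admissible by Lemma~\ref{lem-adm}. Put
\begin{equation}\label{U}
U_t=\theta\Big(\Psi_t-L_t+\frac{D_t^2+\sigma^2(T-t)}{2\gamma}\Big),\qquad q=D+2\kappa v^*=\theta(D+2\kappa w).
\end{equation}
We have $\kappa(v^*)^2+(N-1)qv^*=\kappa wv^*=\theta\kappa(w^2+2wu)$. In view of \eqref{account}, equation \eqref{bsde} is therefore equivalent to
\begin{equation}\label{dU}
dU=-\big(\kappa(v^*)^2+(N-1)qv^*\big)dt+\frac q\gamma\,d\bar S+\theta\,dM,\qquad U_T=\frac\theta{2\gamma}D_T^2 .
\end{equation}
Let one speculator deviate to a rate $v$ for which the profile is feasible. Under the resulting measure, the process $U-\int_0^\cdot(Dv+\kappa v^2)\,dt$ has the drift $-\kappa(v-v^*)^2$ and is dominated by an integrable random variable. Her profit is thus at most $U_0=J_0+\theta\Psi_0$, with equality for $v=v^*$.

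\emph{Uniqueness.} Let $v$ be any Nash equilibrium, and let $U^i$ be the c\`adl\`ag version of
$$U^i_t=E^{\bar v}\Big[-\int_t^T\big(Dv^i+\kappa(v^i)^2\big)ds+\frac\theta{2\gamma}D_T^2\,\Big|\,\cG_t\Big].$$
By admissibility, speculator $i$ may stop trading at time $t$ on the event $\{U^i_t<0\}$. Her remaining payoff is then nonnegative, so $U^i\ge0$. Summing over $i$ and using $N\theta\le1$ and \eqref{account}, we obtain
\begin{equation}\label{Ubound}
0\le U^i_t\le C(1+D_t^2).
\end{equation}
Decomposing the martingale part of $U^i$ with respect to $W^{\bar v}$, we can write
$$dU^i=\big(Dv^i+\kappa(v^i)^2\big)dt+\frac\sigma\gamma q^i\,dW^{\bar v}+dM^i$$
with $M^i$ orthogonal. Let $\delta$ be the truncation of $(q^i-D)/(2\kappa)-v^i$ at $\pm1$. The deviation $v^i+\delta$ is feasible. Under $P^{\bar v+\delta}$, the sum of $U^i$ and the deviator's running profit has the drift $\delta(q^i-D-2\kappa v^i-\kappa\delta)\ge\kappa\delta^2$. By \eqref{Ubound} and localization, the deviation gains at least $\kappa E^{\bar v+\delta}[\int_0^T\delta^2dt]$. Hence $\delta=0$, that is, $q^i=D+2\kappa v^i$. It follows that
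\begin{equation}\label{dUi}
dU^i=-\big(\kappa(v^i)^2+q^i(\bar v-v^i)\big)dt+\frac{q^i}\gamma\,d\bar S+dM^i .
\end{equation}
Subtracting two of these equations gives
$$d(U^i-U^j)=\eta(v^i-v^j)\,dW^b+d(M^i-M^j),\qquad b=\bar v-\frac{v^i+v^j}2-\frac D{2\kappa}.$$
By admissibility, $b$ is a flow. By \eqref{Ubound}, $U^i-U^j$ is then a true $P^b$-martingale, and it vanishes at $T$. So $U^i=U^j$, and hence $v^i=v^j$.

Now \eqref{dUi} has the form \eqref{dU}. Define $w'$ by $v^1=-kD+\theta w'$, and define $\Psi'$ from $U^1$ through \eqref{U}. Then $(\Psi',w')$ solves \eqref{bsde}, and $|\Psi'|\le C(1+D^2)$. For bounded $a$, the process $\Psi'-\kappa\int a^2ds$ is a $P^{u+a}$-supermartingale, so $\Psi'\ge\Psi$. On the other hand, $u+w'$ is a flow, and $\Psi'-\kappa\int(w')^2ds$ is a $P^{u+w'}$-martingale. By the last assertion of Lemma~\ref{lem-bsde},
$$\Psi'_t=E^{u+w'}\Big[L-\kappa\int_t^T(w'_s)^2ds\,\Big|\,\cG_t\Big]\le\Psi_t .$$
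Thus $\Psi'=\Psi$ and $w'=w$.

\emph{Public rules.} Here $\cG_t=\cF_t$, so $M$ is constant by martingale representation. Since $\beta\eta^2/2=\kappa$, we get
\begin{equation}\label{hopf}
de^{\beta\Psi}=\frac\gamma\sigma\,w\,e^{\beta\Psi}\,dW^u,
\end{equation}
and \eqref{public} follows.
\end{proof}

\subsection{Two estimates}

From now on, $C$ denotes constants that depend only on $N,\gamma,\kappa,\sigma,c,f,S_0$, unless stated otherwise. We first record the slippage paid in equilibrium. For a stopping time $\nu\le T$, the existence proof shows that
$$NU_0=E^Q\Big[NU_\nu-\int_0^\nu\big(NDv^*+\kappa N(v^*)^2\big)dt\Big].$$
Inserting \eqref{U}, and using \eqref{account} to evaluate $E^Q[\int_0^\nu NDv^*dt]$, we find
\begin{equation}\label{energy}
E^Q\Big[\kappa N\int_0^\nu(v^*_t)^2dt+\frac{1-\omega}{2\gamma}D_\nu^2\Big]=E^Q\Big[\omega(\Psi_\nu-\Psi_0)+(1-\omega)\Big(L_\nu+\frac{D_0^2+\sigma^2\nu}{2\gamma}\Big)\Big].
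\end{equation}

Next, let $\psi:[0,\infty)\to[0,1]$ be nonincreasing and right-continuous, and let $\phi\in C^2$ satisfy $\phi(c)=0$. The process $\psi(Y)$ changes only when $\phi(\hat S)=0$. As for the Az\'ema--Yor martingales \cite{AY}, the product rule gives
\begin{equation}\label{AY}
d\big(\psi(Y)\phi(\hat S)\big)=\psi(Y)\Big(\phi'(\hat S)\,d\bar S+\frac{\sigma^2}2\phi''(\hat S)\,dt+\gamma\phi'(c)\,dY\Big).
\end{equation}
Let $\hat u=-(N-1)(\hat S-f)/(2\kappa)$. This process equals $u$ before $\tau$ and is bounded above. Take $\phi(x)=1-e^{c-x}$, for which $\phi'(\hat S)\hat u$ is bounded. If the order flow between two stopping times $\nu\le\nu'\le T$ is $\hat u+a$, then \eqref{AY} yields
\begin{equation}\label{inventory}
\int_\nu^{\nu'}\psi(Y_t)\,dY_t\le C(1+T)+\int_\nu^{\nu'}\psi(Y_t)|a_t|\,dt+I,
\end{equation}
where $I$ is a Brownian integral over $[\nu,\nu']$ whose integrand is bounded by $\sigma/\gamma$. In particular, for every exit rule,
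\begin{equation}\label{Psi lower}
\Psi_0\ge E^u[L]\ge-(f-c)E^u[Y_{\tau\wedge T}]\ge-C(1+T).
\end{equation}

\subsection{Proofs of the results on inventory limits}

In this subsection, constants may depend on $T$ and on the law of $\xi$, but not on $R$.

\begin{proof}[Proof of Theorem \ref{thm-threshold}]
Write $y_t=Y_t/R$, so that $\{\tau>t\}=\{\xi>y_t\}$. In \eqref{Psi} we may take $a=0$ after $\tau$. Up to $\tau$, the process $a$ coincides with an $(\cF_t)$-predictable process \cite{Jeulin}, which we again call $a$. The measures $P^{u+a}$ and $P^{\hat u+a}$ agree up to $\tau$, and under the latter $\xi$ is independent of $\cF_T$. Integrating out $\xi$, we obtain for each $(\cF_t)$-stopping time $\nu\le T$ that, on $\{\tau>\nu\}$,
\begin{equation}\label{reduced}
\begin{split}
g(y_\nu)^2\Psi_\nu=\esssup_aE^{\hat u+a}\Big[\frac\gamma2R^2\big(m(y_T)-m(y_\nu)\big)&-(f-c)Y_Tg(y_T)^2\\
&-\kappa\int_\nu^Tg(y_t)^2a_t^2\,dt\,\Big|\,\cF_\nu\Big].
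\end{split}
\end{equation}
Fix $T'>T$. By \eqref{inventory} with $\psi=g(\cdot/R)$ and the Cauchy--Schwarz inequality,
$$R^2E^{\hat u+a}\big[(\Gamma(y_T)-\Gamma(y_\nu))^2\big|\cF_\nu\big]\le T'E^{\hat u+a}\Big[\int_\nu^Tg(y_t)^2a_t^2\,dt\,\Big|\,\cF_\nu\Big]+C,$$
where $C$ also depends on $T'$. Hence, on $\{\tau>\nu\}$,
\begin{equation}\label{upper}
g(y_\nu)^2\Psi_\nu\le C+R^2\sup_{y\ge y_\nu}\Big(\frac\gamma2m(y)-\frac\kappa{T'}\big(\Gamma(y)-\Gamma(y_\nu)\big)^2\Big).
\end{equation}
Taking $\nu=0$, and letting $R\to\infty$ and then $T'\downarrow T$, gives $\limsup\Psi_0/R^2\le\Lambda(T)$.

For the converse, fix $\eps>0$ and $y>0$ with $P[\xi\ge y]>0$. The control
$$a_t=-\frac{(1+\eps)R\,\Gamma(y)}{T\,g(y_t)}\Ind{\{y_t<y\}}$$
is bounded, and its cost in \eqref{reduced} is at most $\kappa(1+\eps)^2R^2\Gamma(y)^2/T$. Apply \eqref{AY} with $\phi(x)=x-c$, and recall that $\hat u$ is bounded above. On $\{y_T<y\}$ we get
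$$R\,\Gamma(y)\ge R\,\Gamma(y_T)\ge(1+\eps)R\,\Gamma(y)-C-I,$$
where $I$ is bounded in $L^2$ uniformly in $R$. So $P^{\hat u+a}[y_T<y]\to0$. Since $Y_Tg(y_T)^2\le R$, letting $\eps\downarrow0$ yields $\liminf\Psi_0/R^2\ge\frac\gamma2m(y)-\frac\kappa T\Gamma(y)^2$. The supremum over these $y$ is $\Lambda(T)$. Indeed, $m$ and $\Gamma$ are constant from $\esssup\xi$ on, and $m$ is continuous at that point unless it is an atom.

(a) Choose $T'\in(T,T_\xi)$, fix $n\in\mathbb N$, and let $\nu=T\wedge\inf\{t:Y_t=n\}$. Suppose that the expression under the supremum in \eqref{upper} is positive at $y$. Since $\frac\gamma2m\le\kappa\Gamma^2/T_\xi$, we have $\Gamma(y)-\Gamma(y_\nu)\le\sqrt{T'/T_\xi}\,\Gamma(y)$, and thus $\Gamma(y)\le C'\Gamma(y_\nu)\le C'n/R$. As $\Gamma$ is nondecreasing and $\Gamma'(0+)=1$, this forces $y\le2C'n/R$ for large $R$. Then
$$R^2m(y)\le(2C'n)^2P[\xi\le2C'n/R]\longrightarrow0 .$$
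Also $g(y_\nu)\ge g(n/R)\to1$. So for large $R$ we have $\Psi_\nu\le C$ and $L_\nu\le0$ on $\{\tau>\nu\}$, with $C$ independent of $n$. On $\{\tau\le\nu\}$ we have $\Psi_\nu=L_\nu\le\gamma n^2/2$, and this event has $Q$-probability at most $P[\xi\le n/R]\to0$. By \eqref{energy} and \eqref{Psi lower}, $\limsup_RE^Q[\int_0^\nu(v_t^*)^2dt]\le C$. Since
$$Y_\nu\le\frac\sigma\gamma\max_{t\le T}|W_t^{Nv^*}|+N\int_0^\nu|v^*_t|\,dt,$$
it follows that $\limsup_RQ[Y_T\ge n]\le C/n^2$. Now use $Q[\tau\le T]\le Q[Y_T\ge n]+P[\xi\le n/R]$ and let $n\to\infty$.

(b) With $\nu=T$, identity \eqref{energy} gives $E^Q[L]\ge\omega\Psi_0-C$. Moreover, $L\le\frac\gamma2R^2\Ind{\{\tau\le T\}}$.
\end{proof}

Now let $\xi\equiv1$. Then $\tau$ is the first zero in $[0,T]$ of
$$X_t=R+\frac{\bar S_t-c}\gamma=R-Y_t+\frac{\hat S_t-c}\gamma .$$
By the Markov property, $P^u[\tau\le T|\cF_t]=\pi(t,S_t,Y_t)$ on $\{t<\tau\}$. For fixed $y$, the function $\pi(t,s,y)$ solves the backward equation in $\{t<T,\,s>c\}$ and is smooth there.

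\begin{lemma}\label{lem-pi}
Fix $\delta>0$ and write $x=R-y+(s-c)/\gamma$. As $R\to\infty$, uniformly in $0\le t\le T-\delta$, $0<s-c\le\sqrt R$, and $0\le y\le(1-\delta)R$,
$$\frac1\beta\log\pi=-\frac{\kappa x^2}{T-t}+o(R^2),\qquad\frac{\sigma^2}\gamma\,\partial_s\log\pi=-\frac x{T-t}+o(R).$$
\end{lemma}

\begin{proof}
Under $P$, and started from $(t,s,y)$, the time that $X$ needs to reach zero has the density
$$n(x,\ell)=\frac{\gamma x}{\sigma\sqrt{2\pi\ell^3}}\,e^{-\beta\kappa x^2/\ell}.$$
Let $r=\gamma(N-1)/(2\kappa)$, so that $\gamma u=-rD$. By Girsanov's theorem, and by \eqref{account} applied up to $\tau-$,
\begin{equation}\label{pi}
\pi(t,s,y)=\exp\Big(\frac{r\,[(s-f)^2-(c-f)^2-2\gamma(f-c)(R-y)]}{2\sigma^2}\Big)\int_0^{T-t}n(x,\ell)\,e^{r\ell/2}K\,d\ell ,
\end{equation}
where $K=K(s,y,\ell)=E[e^{-r^2A/(2\sigma^2)}\,|\,\tau=t+\ell]$ and $A=\int_t^\tau D^2$.

Brownian motion conditioned on its first passage time to zero is a three-dimensional Bessel bridge \cite{Williams}. Given $\tau=t+\ell$, we may thus take $\gamma X_{t+h}=|\gamma x(1-h/\ell)e_1+\sigma b_h|$, where $b$ is a Brownian bridge of length $\ell$ from $0$ to $0$ in $\mathbb R^3$. In this representation,
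$$\hat S_{t+h}-c=\gamma X_{t+h}-\gamma\min\Big\{R-y,\min_{h'\le h}X_{t+h'}\Big\}$$
is $2$-Lipschitz in $s$ and lies between $0$ and $s-c+2\sigma\max|b|$. So the conditional mean of $A$ is at most $CR$, and Jensen's inequality gives $e^{-CR}\le K\le1$. Furthermore, $|\partial_sA|\le C\sqrt A$, and $\sqrt A$ and $e^{-r^2A/(2\sigma^2)}$ have nonpositive covariance. Hence $\log K$ is Lipschitz in $s$ with constant $C\sqrt R$.

Since $\delta R\le x\le2R$ for large $R$, Laplace's method applied to \eqref{pi} gives the first assertion. It also shows that the mean $\langle1/\ell\rangle$ of $1/\ell$ under the normalized integrand tends to $1/(T-t)$, uniformly. Differentiating \eqref{pi} gives $\frac{\sigma^2}\gamma\partial_s\log\pi=-x\langle1/\ell\rangle+O(\sqrt R)$, which proves the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-attack}]
Here $\Lambda:=\Lambda(T)=\gamma/2-\kappa/T>0$. By \eqref{public}, we have before $\tau$
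$$e^{\beta\Psi_t}=e^{\beta\gamma R^2/2}\pi(t,S_t,Y_t)+H_t,\qquad H_t=E^u[e^{\beta L};\tau>T\,|\,\cF_t]\in[0,1].$$
Write $dH=z\,dW^u$. For almost every $t<\tau$ we have $S_t>c$, and \eqref{hopf} gives
\begin{equation}\label{w}
w=(1-He^{-\beta\Psi})\,\frac{\sigma^2}\gamma\partial_s\log\pi+\frac\sigma\gamma\,z\,e^{-\beta\Psi}.
\end{equation}
By \eqref{energy}, $E^Q[\int_0^T(v^*)^2dt]\le CR^2$, and hence $E^Q[\sup_tD_t^2]\le CR^2$. It\^o's formula for $H^2$ gives, after localization, $E^Q\int z^2dt\le1+CE^Q\int|z|\,|Nv^*-u|\,dt$. So $E^Q[\int_0^Tz^2dt]\le CR^2$ as well.

Let $\bar x(t)=(1-t/T)^\omega$, fix $\eps\in(0,T)$, and put $\delta=\min\{\eps,\bar x(T-\eps)/2\}$. Let $\nu$ be the minimum of $T-\eps$ and the first time at which
\begin{equation}\label{exits}
Y_t\ge(1-\delta)R,\qquad S_t-c\ge\sqrt R,\qquad\text{or}\qquad\Psi_t\le\Lambda R^2/2 .
\end{equation}
By \eqref{w} and Lemma~\ref{lem-pi}, we have almost everywhere on $[0,\nu]$
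$$\Big|w_t+\frac{X_t}{T-t}\Big|\le o(R)+C|z_t|e^{-\beta\Lambda R^2/2},$$
and the time integral of the last term tends to zero in $Q$-probability. Since
$$dX=(\omega w-NkD)\,dt+\frac\sigma\gamma\,dW^{Nv^*}\qquad\text{and}\qquad \bar x'(t)=-\frac{\omega\bar x(t)}{T-t},$$
Gronwall's lemma shows that $\sup_{t\le\nu}|X_t/R-\bar x(t)|\to0$ in $Q$-probability. The same holds with $R-Y_t$ in place of $X_t$.

With probability tending to one, none of the conditions \eqref{exits} holds at $\nu$. For the first, this follows from $\bar x(\nu)\ge2\delta$. For the second, the drift of $\bar S$ on $[0,\nu]$ is at most $C+C|z|e^{-\beta\Lambda R^2/2}$ for large $R$. So $S_\nu-c\le S_0-c+\max_{t\le\nu}(\bar S_\nu-\bar S_t)$ is bounded in probability. For the third, Lemma~\ref{lem-pi} and $2\omega-1=\theta$ give
\begin{equation}\label{Psi path}
\frac{\Psi_\nu}{R^2}\ge\frac\gamma2-\frac\kappa T\Big(1-\frac\nu T\Big)^\theta-o(1)\ge\Lambda-o(1),
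\end{equation}
where $o(1)\to0$ in probability. Thus $Q[\nu=T-\eps]\to1$. This proves uniform convergence on $[0,T-\eps]$. It extends to $[0,T]$ because $Y_{t\wedge\tau}$ is nondecreasing and at most $R$.

Finally, the drift of $\Psi$ under $Q$ is $\theta(\kappa w^2-(N-1)wD)\ge-CD^2$. Therefore $E^Q[L]\ge E^Q[\Psi_{T-\eps}]-C\eps R^2$. Using \eqref{Psi path} and $\Psi\ge-(f-c)R$, we obtain
$$\frac\gamma2\liminf_{R\to\infty}Q[\tau\le T]\ge\liminf_{R\to\infty}\frac{E^Q[L]}{R^2}\ge\frac\gamma2-\frac\kappa T\Big(\frac\eps T\Big)^\theta-C\eps .$$
Now let $\eps\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-four}]
We use the identity
$$E[(\xi\wedge y)^2]=m(y)+y^2g(y)^2=2\int_0^yxg(x)^2dx .$$
Since $\Gamma(x)\ge xg(x)$, we have $\Gamma(y)^2=2\int_0^y\Gamma g\,dx\ge m(y)$. Thus $T_\xi\ge2\kappa/\gamma$, with equality for $\xi\equiv1$.

Suppose that $m\le\Gamma^2/4$ everywhere, and let $F(y)=E[(\xi\wedge y)^2]-\Gamma(y)^2/2$. Then $F(y)\sim y^2/2$ as $y\downarrow0$, and $F'=g\,(2yg-\Gamma)$ almost everywhere. Where $F\ge0$, we have $y^2g^2\ge\Gamma^2/2-m\ge\Gamma^2/4$, and hence $F'\ge0$. So $F$ stays positive. But $F(1)=m(1)-\Gamma(1)^2/2<0$. This contradiction shows that $T_\xi<8\kappa/\gamma$.

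Now let $\varrho\in(1,4)$. Put $\Gamma(y)=y$ on $[0,1]$, and continue $\Gamma$ as the solution of
$$\varrho\,y^2\Gamma''+\Gamma=0,\qquad\Gamma(1)=1,\qquad\Gamma'(1+)=\sqrt{1-1/\varrho}.$$
This is the Euler equation of Hardy's inequality, and its solutions oscillate because $\varrho<4$. So $\Gamma'$ decreases to a first zero $y^*<\infty$. With $g=\Gamma'\Ind{[0,y^*)}$, the function $g^2$ is the survival function of a law on $[1,y^*]$. For this law, $m(1)=1/\varrho$ and $dm=-y^2d(g^2)=d(\Gamma^2)/\varrho$ on $(1,y^*]$. Hence $\Gamma^2/m=\varrho$ wherever $m>0$. Rescaling the law to $(0,1]$ does not change this ratio.
\end{proof}

\subsection{Proof of Theorem \ref{thm-protect}}

In this subsection, constants do not depend on $T$ or on the exit rule.

\begin{proof}[Proof of part {\rm(a)}]
Write $\tau=\tau_y$. The right-hand side of the inequality in \eqref{rule} increases with $t$, so $\tau$ can occur only when $\hat S=c$. Up to $\tau\wedge T$, Gronwall's lemma gives $y^2+Y_t^2\le2y^2e^{2\lambda t}$. So $\tau$ is an exit rule with the stated bound on its capacity.

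We treat the rule as a sequential test for the presence of an attack, and bound its error by an exponential supermartingale, as in \cite{Robbins}. Consider the flow $b=-\rho D$, where $\rho=Nk$ or $\rho=(N-1)/(2\kappa)$. These choices give $P^\circ$ and $P^u$. Put $\alpha=2\kappa\rho/\gamma$, $Z=\hat S-c$, $\Delta=f-c$, and
$$F=\gamma Y^2-2YZ+\frac\alpha2Z^2 .$$
The $dY$-terms in It\^o's formula cancel, so that $dF=-(2Y-\alpha Z)\,d\bar S+\frac12\alpha\sigma^2dt$. Before $\tau$, the $P^b$-drift of $e^{\beta F}$, divided by $\beta e^{\beta F}$, is therefore
\begin{align*}
&\frac{\gamma^2}{4\kappa}\Big((2Y-\alpha Z)^2+2\alpha(2Y-\alpha Z)(Z-\Delta)\Big)+\frac{\alpha\sigma^2}2\\
&\qquad=\frac{\gamma^2}{4\kappa}\big(4Y^2-\alpha^2Z^2+2\alpha^2\Delta Z-4\alpha\Delta Y\big)+\frac{\alpha\sigma^2}2\le\gamma\lambda Y^2+C_1 .
\end{align*}
Hence $\exp\big(\beta(F_t-\gamma\lambda\int_0^tY_s^2ds-C_1t)\big)$, stopped at $\tau$, is a $P^b$-supermartingale. Suppose that $\gamma\lambda y^2\ge C_1$. On $\{\tau\le T\}$ we have $Z_\tau=0$ and equality in \eqref{rule}, so that
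$$F_\tau-\gamma\lambda\int_0^\tau Y_s^2\,ds-C_1\tau=\frac\gamma2Y_\tau^2+\frac\gamma2y^2+(\gamma\lambda y^2-C_1)\tau\ge L+\frac\gamma2y^2 .$$
Optional stopping now yields
\begin{equation}\label{test}
E^b[e^{\beta L};\tau\le T]\le Ce^{-\beta\gamma y^2/2}.
\end{equation}
Since $L\ge0$ on $\{\tau\le T\}$, the bound for $P^\circ$ follows. Since $L\le0$ on $\{\tau>T\}$, the bound for $\Psi_0$ follows from \eqref{public}.

For the third bound, consider the continuous martingale $H_t=E^u[e^{\beta L};\tau\le T|\cF_t]$. By \eqref{test}, $H_0\le e^{-\beta\gamma y^2/4}$ for $y\ge y_0$. Let $\nu=T\wedge\inf\{t:H_t=1\}$ and $A=\{H_\nu=1\}$, so that $P^u[A]\le H_0$. On $\{\tau\le T\}$ we have $H_\tau>1$. Hence $\nu<\tau$ and $\{\tau\le T\}\subset A$.

For $t\le\nu$ we have $L_t\le0$ and $e^{\beta\Psi_t}\le1+H_t\le2$. By \eqref{Psi lower}, the left-hand side of \eqref{energy} at the stopping time $t\wedge\nu$ is thus at most $C(1+T)$, for every $t$. Recall that $\omega<1$ if $N\ge2$, while $u=0$ if $N=1$. So the relative entropy of $Q$ with respect to $P^u$ on $\cF_\nu$ satisfies
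$$\mathcal H=\frac{\gamma^2}{2\sigma^2}E^Q\int_0^\nu(Nv^*_t-u_t)^2dt\le C(1+T)^2 .$$
The entropy inequality $Q[A]\log(1/P^u[A])\le\mathcal H+\log2$ completes the proof.
\end{proof}

\begin{proof}[Proof of part {\rm(b)}]
We construct an attack that forces an exit and whose cost is covered whenever the exit comes. Its selling schedule is
$$\chi(s)=e^{\lambda s}+e^{\lambda s/2}-2 .$$
Since $\kappa\lambda=\gamma$, a direct computation gives
$$\frac\gamma2\chi(s)^2-\kappa\int_0^s(\chi')^2\ge\frac\gamma3e^{3\lambda s/2}-Ce^{\lambda s}.$$
We also have $(\chi-n)_+^2\ge\chi^2-2\chi n$ and $(1+s)\chi(s)\le Ce^{9\lambda s/8}$. By Young's inequality, it follows that
\begin{equation}\label{schedule}
\kappa\int_0^s(\chi')^2\le\frac\gamma2\big(\chi(s)-x(1+s)\big)_+^2+Cx^4\qquad\text{for all $s\ge0$ and $x\ge1$.}
\end{equation}

Let $t_0\ge0$ and $h\ge1$, to be chosen below, and put $t_1=t_0+h$. Suppose that $T\ge t_1$ and that the capacity $R$ of the rule satisfies
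\begin{equation}\label{small R}
2R\le\chi(T-t_1).
\end{equation}
Define $a=0$ after $\tau$ and, up to $\tau$,
$$a_t=\begin{cases}-NkD_t-u_t,&t\le t_0,\\ -(S_{t_0}-c)/(\gamma h),&t_0<t\le t_1,\\ -\chi'(t-t_1),&t>t_1.\end{cases}$$
The adversary first imitates ordinary trading, then pushes the rate toward the floor, and then attacks. The process $u+a$ has linear growth and is thus a flow. By Lemma~\ref{lem-bsde},
$$\Psi_0\ge E^{u+a}\Big[L-\kappa\int_0^Ta_t^2\,dt\Big].$$

Under ordinary trading, $S$ coincides before $\tau$ with a reflected Brownian motion if $N=1$, and with a reflected Ornstein--Uhlenbeck process if $N\ge2$. The law of this reflected process does not depend on the rule. Its second moment is at most $C(1+t)$, and it is bounded if $N\ge2$. The first phase costs nothing if $N=1$. So the expected cost of the first two phases is at most $C(N-1)t_0+C(1+t_0)/h$.

Let $C_0\ge0$ be an upper bound for $\hat u$, and put
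$$\Xi=1+\sup_{0\le s\le T-t_1}\frac{C_0(h+s)+\frac\sigma\gamma|W^{u+a}_{t_1+s}-W^{u+a}_{t_0}|}{1+s}.$$
Then $E^{u+a}[\Xi^4]\le C_h$, where $C_h$ depends on $h$ but not on $t_0$ or $T$. From $\gamma Y_t\ge c-\bar S_t$ and $Y_t\ge Y_{t_0}$ we get
\begin{equation}\label{Y grows}
Y_{t_1+s}\ge Y_{t_0}+\big(\chi(s)-\Xi\,(1+s)\big)_+\qquad\text{whenever $t_1\le t_1+s\le\tau\wedge T$.}
\end{equation}
We claim that
\begin{equation}\label{pathwise}
L-\kappa\int_{t_1}^Ta_t^2\,dt\ge\frac\gamma2Y_{t_0}^2\Ind{\{\tau>t_0\}}-C\,\Xi^4 .
\end{equation}
This is clear if $\tau\le t_1$. If $t_1<\tau\le T$, it follows from \eqref{schedule} and \eqref{Y grows} with $s=\tau-t_1$. If $\tau>T$, take $s=T-t_1$. Then $Y_T\le R$, \eqref{small R}, and \eqref{Y grows} imply $\chi(s)\le2\,\Xi\,(1+s)$. As $\chi$ grows exponentially, this gives $2R\le\chi(s)\le C\,\Xi^2$. So $|L|$, $Y_{t_0}^2$, and the cost of the third phase are all at most $C\,\Xi^4$, and \eqref{pathwise} holds again. Taking expectations, we obtain
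\begin{equation}\label{gain}
\Psi_0\ge\frac\gamma2E^\circ[Y_{t_0}^2;\tau>t_0]-C(N-1)t_0-C\,\frac{1+t_0}h-C_h .
\end{equation}

It remains to show that the first term dominates, uniformly over all rules with $P^\circ[\tau>t_0]\ge p$. Consider the reflected process without exit. If $N=1$, then $Y_t/\sqrt t$ converges in law to a strictly positive random variable. So the first term in \eqref{gain} is at least $c_pt_0$ for some $c_p>0$ and all large $t_0$, and we choose $h$ with $C/h<c_p/2$. If $N\ge2$, we take $h=1$ and $r=\gamma Nk$, and apply \eqref{AY} with $\psi=1$ and
$$\phi'(x)=\frac2{\sigma^2}e^{r(x-f)^2/\sigma^2}\int_x^\infty e^{-r(z-f)^2/\sigma^2}dz .$$
This function is positive and bounded on $[c,\infty)$, and $\frac{\sigma^2}2\phi''-r(x-f)\phi'=-1$. Hence $\gamma\phi'(c)Y_t\ge t-\phi(S_0)-I_t$, where $I_t$ has second moment at most $Ct$. The first term in \eqref{gain} is then at least $c_pt_0^2$ for large $t_0$.

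In both cases we can fix $t_0$, depending on $p$ and $B$, such that the right-hand side of \eqref{gain} exceeds $B$. A rule with $\Psi_0\le B$ must therefore violate \eqref{small R}. For $T\ge t_1+1$, this gives $R>\frac12\chi(T-t_1)\ge\delta e^{\lambda T}$.
\end{proof}

The upper bound in \eqref{capacity} follows from (a), with $y$ a large multiple of $1+T$. The lower bound follows from (b), with $p=1-\eps$ and $B=\eps/\theta$.

\begin{proof}[Proof of Corollary \ref{cor}]
For $N=1$ we have $P^u=P^\circ=P$ and $v^*=w$. By \eqref{hopf}, $dQ/dP=e^{\beta(L-\Psi_0)}$. Since $L\le0$ on $\{\tau>T\}$, we get
$$p\le Q[\tau>T]\le e^{-\beta\Psi_0}P[\tau>T].$$
In particular, $\Psi_0\le\frac1\beta\log\frac1p$. If the capacity $R$ exceeds $\frac12\chi(T-1)$, there is nothing to prove. Otherwise, \eqref{gain} with $t_0=0$ and $h=1$ gives $\Psi_0\ge-C$, and so $P[\tau>T]\ge pe^{-\beta C}$. Theorem~\ref{thm-protect}(b) now applies.
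\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AC} R.~Almgren and N.~Chriss. Optimal execution of portfolio transactions. {\em J. Risk}, 3, 2000.

\bibitem{AY} J.~Az\'ema and M.~Yor. Une solution simple au probl\`eme de Skorokhod. In {\em S\'eminaire de Probabilit\'es XIII}, Lecture Notes in Math. 721. Springer, 1979.

\bibitem{BD} M.~Bou\'e and P.~Dupuis. A variational representation for certain functionals of Brownian motion. {\em Ann. Probab.}, 26, 1998.

\bibitem{BP} M.~K. Brunnermeier and L.~H. Pedersen. Predatory trading. {\em J. Finance}, 60, 2005.

\bibitem{CLV} B.~I. Carlin, M.~S. Lobo, and S.~Viswanathan. Episodic liquidity crises: cooperative and predatory trading. {\em J. Finance}, 62, 2007.

\bibitem{Chamley} C.~Chamley. Dynamic speculative attacks. {\em Amer. Econ. Rev.}, 93, 2003.

\bibitem{CDMS} G.~Corsetti, A.~Dasgupta, S.~Morris, and H.~S. Shin. Does one Soros make a difference? A theory of currency crises with large and small traders. {\em Rev. Econ. Stud.}, 71, 2004.

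\bibitem{EH} N.~El Karoui and S.-J. Huang. A general result of existence and uniqueness of backward stochastic differential equations. In {\em Backward Stochastic Differential Equations}, Pitman Res. Notes Math. 364. Longman, 1997.

\bibitem{FV} G.~Ferrari and T.~Vargiolu. On the singular control of exchange rates. arXiv:1712.02164.

\bibitem{FG} R.~P. Flood and P.~M. Garber. Collapsing exchange-rate regimes: some linear examples. {\em J. Int. Econ.}, 17, 1984.

\bibitem{FdR} C.~Frei and G.~dos Reis. A financial market with interacting investors: does an equilibrium exist? {\em Math. Financ. Econ.}, 4, 2011.

\bibitem{Georgiadis} G.~Georgiadis. Projects and team dynamics. {\em Rev. Econ. Stud.}, 82, 2015.

\bibitem{HLP} S.~Hamad\`ene, J.-P. Lepeltier, and S.~Peng. BSDEs with continuous coefficients and stochastic differential games. In {\em Backward Stochastic Differential Equations}, Pitman Res. Notes Math. 364. Longman, 1997.

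\bibitem{Jeulin} T.~Jeulin. {\em Semi-martingales et grossissement d'une filtration}. Lecture Notes in Math. 833. Springer, 1980.

\bibitem{KS} I.~Karatzas and S.~E. Shreve. {\em Brownian Motion and Stochastic Calculus}. Springer, second edition, 1991.

\bibitem{Kobylanski} M.~Kobylanski. Backward stochastic differential equations and partial differential equations with quadratic growth. {\em Ann. Probab.}, 28, 2000.

\bibitem{Krugman} P.~Krugman. A model of balance-of-payments crises. {\em J. Money Credit Bank.}, 11, 1979.

\bibitem{MMN} A.~Micheli, J.~Muhle-Karbe, and E.~Neuman. Closed-loop Nash competition for liquidity. arXiv:2112.02961.

\bibitem{MS} S.~Morris and H.~S. Shin. Unique equilibrium in a model of self-fulfilling currency attacks. {\em Amer. Econ. Rev.}, 88, 1998.

\bibitem{NS} E.~Neuman and A.~Schied. Protecting pegged currency markets from speculative investors. arXiv:1801.07784.

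\bibitem{NSWX} E.~Neuman, A.~Schied, C.~Weng, and X.~Xue. A central bank strategy for defending a currency peg. arXiv:2008.00470.

\bibitem{Obstfeld} M.~Obstfeld. Models of currency crises with self-fulfilling features. {\em Eur. Econ. Rev.}, 40, 1996.

\bibitem{Pastine} I.~Pastine. Speculation and the decision to abandon a fixed exchange rate regime. {\em J. Int. Econ.}, 57, 2002.

\bibitem{RV} S.~Rebelo and C.~A. V\'egh. When is it optimal to abandon a fixed exchange rate? {\em Rev. Econ. Stud.}, 75, 2008.

\bibitem{Robbins} H.~Robbins. Statistical methods related to the law of the iterated logarithm. {\em Ann. Math. Statist.}, 41, 1970.

\bibitem{RZ} B.~Routledge and A.~Zetlin-Jones. Currency stability using blockchain technology. {\em J. Econ. Dyn. Control}, 142, 2022.

\bibitem{SS} Y.~Sannikov and A.~Skrzypacz. Impossibility of collusion under imperfect monitoring with flexible production. {\em Amer. Econ. Rev.}, 97, 2007.

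\bibitem{Williams} D.~Williams. Path decomposition and continuity of local time for one-dimensional diffusions, I. {\em Proc. London Math. Soc.}, 28, 1974.

\end{thebibliography}
\end{document}
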